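# Polar Recovery: Range Penalization with One Sample per Client

Claude

*Autonomous unpublished manuscript*

**Abstract.** Range penalization fits personalized linear models by penalizing, for each feature, the distance between the largest and the smallest client coefficient. We call these two values the *poles* and ask whether they can be learned when clients have too few samples to determine their own coefficients. For Gaussian designs the answer is yes, even with one sample per client. Without noise, we characterize when the minimum-range interpolant returns all poles and all shared coefficients exactly, and we find the sharp number of clients. If each client has one sample and $J$ of the $p$ coefficients take two equally likely values, the rest being shared, this number is asymptotic to $2^Jp$. With Gaussian noise and many shared features, the poles of any bounded coefficient distribution are estimated consistently if and only if the penalty level is of smaller order than the number of clients.

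## I. Introduction

In federated linear regression, each of $m$ clients holds $n$ observations $(X_k,y_k)$ on $p$ features and has its own coefficient vector $b_k$. Write $B=[b_1,\dots,b_m]=[\beta_1,\dots,\beta_p]^T$. Only $J$ rows of the true matrix vary across clients, and it is not known which ones. She, Hu and Sun [1] proposed the estimator
$$
\min_B\ \frac12\sum_{k=1}^m\|y_k-X_kb_k\|^2+\lambda\sum_{j=1}^p\mathcal R(\beta_j),\qquad \mathcal R(\beta_j)=\max_k\beta_{jk}-\min_k\beta_{jk}. \tag{1}
$$
By $\lambda=0$ we mean its interpolating version
$$
\min_B\ \sum_{j=1}^p\mathcal R(\beta_j)\quad\text{subject to}\quad X_kb_k=y_k,\ \ 1\le k\le m. \tag{2}
$$

The prediction error bound of [1] is at best of order $Jm+p+J\log p$. For $n\le J$ this is no better than the order $nm$ attained by any interpolant. Sparsity does not help in this regime either: with generic designs, *any* $n$ rows can absorb all differences between clients, while the other rows are set to arbitrary constants.

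The penalty, however, depends only on the $2p$ row minima and maxima. These poles tell us which features are shared, what the shared coefficients are, and which interval a quantizer must cover for each personalized feature. It is therefore natural to ask whether range penalization finds the poles even when it cannot find the clients' coefficients. We give three answers.

1. *Exact recovery.* Without noise, (2) can return all poles exactly if and only if each pole is occupied, with positive probability, by a client having fewer than $n$ intermediate coefficients.
2. *A sharp number of clients.* Recovery then occurs at $m\sim p/\Delta$ for an explicit constant $\Delta$. For balanced bilevel rows and $n=1$, $\Delta=2^{-J}$.
3. *Noise.* When there are many shared features, the poles are consistent exactly when $\lambda=o(m)$. This includes interpolation of the noisy data.

Several lines of work are related. For the $\ell_1/\ell_\infty$ penalty, Negahban and Wainwright [2] found a sharp support-recovery threshold for two tasks, with more samples per task than active features. Moment methods recover a common support from fewer samples per task [3], [4]. They need far fewer tasks than our threshold when $J$ is large, but they target the support rather than exact coefficient values or endpoints. For $n=1$, problem (2) is equivalent to the possibilistic regression of Tanaka, Uejima and Asai [5], and Campi, Calafiore and Garatti [6] bound the coverage of such interval predictors. Our model is a random coefficient regression [7], and logarithmic rates are familiar in support estimation under Gaussian noise [8]. For $n=J=1$, our threshold $2p$ agrees with the known transition for recovering a binary vector by linear programming [9], [10]. We are not aware of earlier results on exact recovery of the coefficient box for general $n\le J$, or on its consistency under (1) with unbounded noise.

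The proofs use the conic kinematic formula of [11] and Gordon's inequality [12]. The former does not apply directly, since the federated design is block diagonal and the dual constraints involve its individual columns. We separate the span of the shared columns, which is rotation invariant, from the columns themselves.

Section II restates the problem in terms of boxes, and Section III describes the model. Section IV contains the main results and the proof of the threshold, and Section V summarizes. The other proofs are in the Appendix.

*Notations.* $\|\cdot\|$ is the Euclidean or operator norm, and $\mathbb B$ is the unit ball of $\mathbb R^n$. The $j$th column of $X_k$ is $x_{kj}$. For $\nu=(\nu_1,\dots,\nu_m)\in\mathbb R^N$ with $N=nm$, let $\|\nu\|_{2,1}=\sum_k\|\nu_k\|$. We write $\mathcal P_K$ for projection onto a closed convex set $K$, and $K^\circ$ for the polar of a cone. The letter $g$ denotes a standard normal vector independent of everything else, and $\mu=\sqrt{2/\pi}$. Constants $c,C>0$ may depend on the fixed model parameters, but not on $m$ or $p$. "W.h.p." means with probability tending to one.

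## II. Poles: A Box Formulation

For $l\le u$ in $\mathbb R^p$, the box $[l,u]$ has *width* $\langle 1,u-l\rangle$. The box of a matrix $B$ is the smallest box containing its columns. Its endpoints are the poles of $B$, and its width is the penalty. A box is *feasible* if $y_k\in X_k[l,u]$ for every $k$.

**Lemma 1.** *The boxes of the solutions of (2) are exactly the feasible boxes of least width. If $\hat B$ solves (1) and has box $[\hat l,\hat u]$, then $X_k\hat b_k$ is the projection of $y_k$ onto $X_k[\hat l,\hat u]$.*

*Proof.* The box of an interpolant is feasible, every feasible box contains the box of an interpolant, and a proper sub-box has smaller width. For the second claim, moving a column within $[\hat l,\hat u]$ cannot increase the penalty. ∎

We also need the subdifferential of the range [1, Theorem 2]. At a nonuniform vector, the subgradients are nonnegative with sum $1$ on the maximal entries, nonpositive with sum $-1$ on the minimal entries, and zero elsewhere. At a uniform vector, they are the vectors with sum zero and $\ell_1$-norm at most $2$. An interpolant $B$ solves (2) if and only if there are multipliers $\nu_k\in\mathbb R^n$ with
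$$
(x_{kj}^T\nu_k)_{1\le k\le m}\in\partial\mathcal R(\beta_j),\qquad 1\le j\le p. \tag{3}
$$
For $\lambda>0$, a solution of (1) satisfies (3) with $\nu_k=(y_k-X_kb_k)/\lambda$.

## III. Federated Learning with Few Samples per Client

Fix $n\ge1$, $J\ge1$, $\sigma\ge0$, and a compactly supported distribution $F$ on $\mathbb R^J$ with no constant coordinate. Let $q=p-J\ge1$. We observe
$$
y_k=X_kb_k^*+\epsilon_k,\qquad b_k^*=(\theta_k,\gamma^*),\qquad \theta_k\sim F,\qquad \epsilon_k\sim\mathcal N(0,\sigma^2I_n).
$$
The entries of $X_k$ are standard normal, and all these entries, the $\theta_k$ and the $\epsilon_k$ are independent. The shared vector $\gamma^*\in\mathbb R^q$ is arbitrary. The estimator knows neither $J$ nor the positions of the personalized features.

The *true box* $[l^*,u^*]$ is the smallest box containing the support of $b_k^*$. Denote its width by $R^*$. Split $X_k=[A_k,G_k]$ into personalized and shared columns, stack the $G_k$ into $G\in\mathbb R^{N\times q}$, and let $V$ be the column space of $G$.

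We describe any other box by $(h,\delta,r)\in\mathbb R^{2J}\times\mathbb R^q\times\mathbb R^q_+$, where
$$
h_{j,+}=u_j^*-u_j,\quad h_{j,-}=l_j-l_j^*\quad(j\le J),\qquad [l_j,u_j]=\gamma_j^*+\delta_j+[-r_j,r_j]\quad(j>J).
$$
Thus $h$ records inward shifts of the personalized poles, and the width is
$$
R^*+2\|r\|_1-\langle1,h\rangle. \tag{4}
$$

For $j\le J$, let $s_{kj}=1$ if $\theta_{kj}=u_j^*$ and $s_{kj}=-1$ if $\theta_{kj}=l_j^*$. Otherwise the coefficient is *intermediate* and $s_{kj}=0$. Define the cone
$$
K_k=\{v\in\mathbb R^n:\ s_{kj}x_{kj}^Tv\ge0\text{ if }s_{kj}\ne0,\ \ x_{kj}^Tv=0\text{ if }s_{kj}=0,\ \ j\le J\}.
$$
Let $H_k\in\mathbb R^{n\times2J}$ have column $(j,\pm)$ equal to $\pm x_{kj}1\{s_{kj}=\pm1\}$. The pairs $(K_k,H_k)$ are i.i.d. and independent of $G$.

**Lemma 2.** *Let $\sigma=0$. Every feasible box satisfies*
$$
\langle v,H_kh-G_k\delta\rangle\le\sum_{j>J}r_j|x_{kj}^Tv|\qquad\text{for all }k\text{ and all }v\in K_k. \tag{5}
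$$
*If the true box has least width among feasible boxes, then some $\nu\in V^\perp$ satisfies*
$$
\nu_k\in K_k,\qquad \sum_kH_k^T\nu_k=1,\qquad \max_{j>J}\sum_k|x_{kj}^T\nu_k|\le2. \tag{6}
$$

*Proof.* Take $b$ in the box with $X_kb=y_k$, and expand $0=v^TX_k(b-b_k^*)$. The personalized coordinates contribute at most $-\langle v,H_kh\rangle$. The shared ones contribute at most $\langle v,G_k\delta\rangle+\sum_{j>J}r_j|x_{kj}^Tv|$. This proves (5). If the true box has least width, it is the box of $B^*$ and $B^*$ solves (2). Then (6) and $G^T\nu=0$ are the conditions (3). ∎

Finally, the shared columns act almost isotropically on each client. Fact B of the Appendix and a union bound show that, with probability at least $1-1/m$,
$$
\|G_k^Tv\|_1\ge q\mu'\|v\|\quad\text{for all }k,v,\qquad \mu'=\mu-\frac{\sqrt n+2\sqrt{\log m}}{\sqrt q}. \tag{7}
$$
For $\mu'>0$, this says that $G_k[-1,1]^q\supset q\mu'\mathbb B$.

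## IV. Main Results on Polar Recovery

### A. Exact Recovery

Let $\sigma=0$. We say that *polar recovery* holds if every solution of (2) has box $[l^*,u^*]$. Every solution then has the correct set of uniform rows, the correct shared coefficients, and the correct poles.

Let $\mathcal H=\{h\in\mathbb R^{2J}:\langle1,h\rangle\ge0\}$ and define
$$
\Delta=\inf_{h\in\mathcal H}\ \mathbb E\Big(\|\mathcal P_{K_1}(g+H_1h)\|-\frac{\langle1,h\rangle}{\sqrt{2\pi}}\Big)_+^2. \tag{8}
$$
This is a convex problem in $2J$ variables involving a single client. It depends only on $n$ and the law of the pattern $s_1$.

**Condition (P).** For each of the $2J$ personalized poles, with positive probability a client lies at that pole and has fewer than $n$ intermediate coefficients.

**Theorem 3.** *If (P) fails, polar recovery has probability zero for all $m$ and $p$. If (P) holds, then $\Delta>0$, and for every $\varepsilon\in(0,1)$, as $p\to\infty$,*
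$$
\mathbb P[\text{polar recovery}]\to\begin{cases}1,& m\ge(1+\varepsilon)\,p/\Delta,\\ 0,& m\le(1-\varepsilon)\,p/\Delta.\end{cases}
$$

Call $F$ *balanced bilevel* if each coordinate takes two values, with probability $1/2$ each. The coordinates may be arbitrarily dependent.

**Corollary 4.** *(i) If $n=1$, then $\Delta\le2^{-J}$, with equality if and only if $F$ is balanced bilevel. In that case the threshold is $m\sim2^Jp$.*

*(ii) For balanced bilevel $F$, as $J\to\infty$ with $n=o(\sqrt J)$, the constant (8) satisfies*
$$
\Delta=2^{-J}\binom{J}{n-1}\big(1+O(n^2/J)\big).
$$

**Remark 1 (Poles versus Patterns).** Polar recovery differs from the pattern recovery studied in [1]. If $K_k=\{0\}$, then $A_k$ maps the tangent cone of the personalized box at $\theta_k$ onto $\mathbb R^n$. The kernel of $A_k$ therefore meets the interior of that cone. Under polar recovery, some solution of (2) thus places this client at no personalized pole at all. For bilevel rows and $n=1$, a client has $K_k=\{0\}$ with probability $1-2^{1-J}$. In the balanced case with $J=5$, slightly more than $32p$ clients give every pole exactly, although (2) leaves the coefficients of about $15/16$ of them undetermined.

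**Remark 2 (Range versus Center-Oriented Shrinkage).** The centered group lasso of [1] replaces $\mathcal R(\beta_j)$ by $\min_t\|\beta_j-t1\|$. The next result shows that it has no such threshold when $n\le J$.

**Proposition 5.** *Let $\sigma=0$ and $n\le J$, and use the centered group lasso penalty in (2). The probability that some solution has all shared rows correct tends to zero as $m\to\infty$, uniformly in $p>J$.*

The proof of Theorem 3 rests on two lemmas. For $0<a\le1$, let $\Delta(a)$ be (8) with $1/\sqrt{2\pi}$ replaced by $a$, so that $\Delta=\Delta(\mu/2)$. Define the convex cones
$$
\begin{aligned}
\mathcal C_a&=\{v\in\mathbb R^N:\ \text{for some }h\in\mathcal H,\ \ \|\mathcal P_{K_k}(v_k+H_kh)\|\le a\langle1,h\rangle\ \text{ for all }k\},\\
\mathcal D_a&=\{\nu\in\mathbb R^N:\ \nu_k\in K_k\text{ for all }k,\ \ \textstyle\sum_kH_k^T\nu_k=t1\ \text{ for some }t\ge a\|\nu\|_{2,1}\}.
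\end{aligned}
$$
Neither depends on $G$. The statistical dimension of a closed convex cone is $\operatorname{sd}(\mathcal D)=\mathbb E_g\|\mathcal P_{\mathcal D}g\|^2$.

**Lemma 6.** *We have $\mathcal C_a^\circ=\mathcal D_a$. Under (P), $\Delta(a)$ is positive and continuous, and $\operatorname{sd}(\mathcal D_a)/m\to\Delta(a)$ in probability. Moreover, w.h.p. the only $h\in\mathcal H$ with $\mathcal P_{K_k}(H_kh)=0$ for all $k$ is $h=0$.*

**Lemma 7.** *Let $m\asymp p\to\infty$ with $N>q$. Let $\nu\in V^\perp$ be a measurable function of $V$ and of variables independent of $G$. For every $\varepsilon>0$, w.h.p.*
$$
\max_{j>J}\sum_k|x_{kj}^T\nu_k|\le(\mu+\varepsilon)\|\nu\|_{2,1}.
$$

The multiplier in Lemma 7 is orthogonal to every shared column, yet it obeys the same bound as an independent vector. This lets us replace the $q$ random inequalities in (6) by the single inequality in $\mathcal D_a$.

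*Proof of Theorem 3.* Suppose (P) fails at some pole. Almost surely, every client at that pole has at least $n$ intermediate coefficients, and hence $K_k=\{0\}$. The corresponding coordinate of $\sum_kH_k^T\nu_k$ then vanishes, so (6) is impossible.

Now assume (P). By Lemma 1, polar recovery means that the true box is the unique feasible box of least width. Adding a client shrinks the set of feasible boxes and keeps the true box feasible. So recovery is monotone in $m$, and it suffices to treat $m\sim(1\pm\varepsilon)p/\Delta$.

*Below the threshold.* Choose $a<\mu/2$ with $(1-\varepsilon)\Delta(a)<\Delta$. Suppose that recovery and (7) both hold, and take $\nu$ from Lemma 2. Averaging the last condition of (6) over $j>J$ gives, for large $p$,
$$
2\ge\frac1q\sum_k\|G_k^T\nu_k\|_1\ge\mu'\|\nu\|_{2,1}\ge2a\|\nu\|_{2,1}.
$$
Thus $\nu$ is a nonzero element of $\mathcal D_a\cap V^\perp$. If $N\le q$, this is impossible because $V^\perp=\{0\}$. Otherwise $V^\perp$ is a uniformly random subspace of codimension $q$, independent of $\mathcal D_a$. By Lemma 6, $\operatorname{sd}(\mathcal D_a)\le q-cp$ w.h.p. Fact A of the Appendix then shows that the intersection is trivial w.h.p.

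*Above the threshold.* Choose $a\in(\mu/2,1]$ with $(1+\varepsilon)\Delta(a)>\Delta$. Since $\Delta\le n$, we have $N>q$ for large $p$. By Lemma 6, w.h.p. $\operatorname{sd}(\mathcal D_a)\ge q+cp$, and so $\operatorname{sd}(\overline{\mathcal C_a})\le N-q-cp$. Two applications of Fact A give, w.h.p.,
$$
\mathcal D_a\cap V^\perp\ne\{0\},\qquad \mathcal C_a\cap V=\{0\}. \tag{9}
$$
Let $\nu$ be the first nonzero projection of a signed coordinate vector onto $\mathcal D_a\cap V^\perp$, and let $t>0$ be its associated scalar. This $\nu$ depends on $G$ only through $V$. Lemma 7 gives, w.h.p.,
$$
\max_{j>J}\sum_k|x_{kj}^T\nu_k|<2a\|\nu\|_{2,1}\le2t.
$$

Take any feasible box of width at most $R^*$. Apply (5) with $v=\nu_k$, sum over $k$, and use $G^T\nu=0$. We obtain $\langle1,h\rangle\le2\|r\|_1$, with strict inequality unless $r=0$. By (4), it follows that $r=0$ and $\langle1,h\rangle=0$.

Inequality (5) now says that $\mathcal P_{K_k}(H_kh-G_k\delta)=0$ for all $k$. Hence $-G\delta\in\mathcal C_a\cap V$. Since $G$ has full column rank, (9) gives $\delta=0$. The last claim of Lemma 6 then gives $h=0$, so the box is the true box. ∎

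### B. Noisy Responses

We now allow any $\sigma\ge0$ and drop Condition (P). In particular, $F$ need not have atoms. For a solution with box $[\hat l,\hat u]$, let
$$
\mathrm{Err}=\|\hat l-l^*\|+\|\hat u-u^*\|,\qquad L=\log\frac{m}{p+\lambda}.
$$
For $L\ge1$, let $\eta_L$ be the smallest $\eta\ge0$ such that $\mathbb P[|\theta_{1j}-z|\le\eta]\ge1/L$ for all $j\le J$ and $z\in\{l_j^*,u_j^*\}$. Then $\eta_L\to0$ as $L\to\infty$. If every pole is an atom, $\eta_L=0$ for large $L$.

**Theorem 8.** *Let $p\to\infty$, $m/p\to\infty$ and $\log^3m=O(p)$. Let $\lambda\ge0$ be a deterministic sequence.*

*(i) If $\lambda=o(m)$, then w.h.p. every solution satisfies*
$$
\mathrm{Err}\le C\Big(\frac{\log L}{\sqrt L}+\eta_L\Big)\to0,\qquad \sum_{j>J}\mathcal R(\hat\beta_j)=2\sigma\sqrt{\pi L}+o(1).
$$

*(ii) If $\liminf\lambda/m>0$, there is $\varepsilon>0$ such that w.h.p. every solution has $\mathrm{Err}>\varepsilon$.*

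**Remark 3 (Where the Noise Goes).** For $\sigma>0$, the ranges of the shared rows in (i) have a divergent sum, while their Euclidean norm tends to zero. The noise is spread thinly over many shared features, as in benign overfitting [13]. Every client's estimate of $\gamma^*$ is consistent in Euclidean norm. Thresholding the estimated ranges at any fixed level in $(0,\min_{j\le J}(u_j^*-l_j^*))$ identifies the personalized features w.h.p.

**Remark 4 (Choice of the Penalty Level).** The level $\lambda\asymp\sigma(m+\sqrt{m\log p})$ of [1] is designed for prediction. For fixed $n$ and $\sigma>0$ it falls under (ii). Learning the poles requires a smaller level, and $\lambda=0$ works without knowledge of $\sigma$, $J$ or $F$.

## V. Summary

Range penalization can learn the poles of a population of clients whose individual models it cannot determine. Without noise, Condition (P) decides whether exact recovery is possible, and (8) gives the sharp number of clients. With noise, the poles are consistent in the regime of Theorem 8 exactly when $\lambda=o(m)$. Both results hold with one sample per client.

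Our limits keep $n$ and $J$ fixed and assume isotropic Gaussian designs. We do not claim that the rate in Theorem 8 is optimal, or that other methods must pay the factor $2^J$.

## Appendix A. More Technical Details

### A.1 Results Used

**Fact A** ([11, Theorem I and Proposition 3.1]). For a closed convex cone $\mathcal D\subset\mathbb R^N$, $\operatorname{sd}(\mathcal D)+\operatorname{sd}(\mathcal D^\circ)=N$. Let $\alpha\in(0,1)$ and $w=\sqrt{8N\log(4/\alpha)}$. A uniformly random subspace of codimension $d$ meets $\mathcal D$ nontrivially with probability at least $1-\alpha$ if $\operatorname{sd}(\mathcal D)\ge d+w$, and at most $\alpha$ if $\operatorname{sd}(\mathcal D)\le d-w$.

**Fact B** ([12] and Gaussian concentration). Let $\Gamma$ be a standard Gaussian $q\times d$ matrix, let $T$ be a closed subset of the unit sphere, and put $w(T)=\mathbb E\sup_{v\in T}\langle g,v\rangle$. Each of the following holds with probability at least $1-e^{-t^2/2}$:
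$$
\min_{v\in T}\|\Gamma v\|\ge\sqrt{q-1}-w(T)-t,\qquad \min_{v\in T}\|\Gamma v\|_1\ge q\mu-\sqrt q\,(w(T)+t).
$$

**Fact C** (relative Vapnik–Chervonenkis bound; see [14, Section 5]). For a class of events of VC dimension at most $d\le m$, with probability at least $1-4e^{-d}$, every event $E$ in the class satisfies $\mathbb P(E)\le2\mathbb P_m(E)+Cd\log(2em/d)/m$. Here $\mathbb P_m$ is the empirical measure of $m$ i.i.d. observations.

We also use standard concentration bounds on the sphere and for sub-Gaussian matrices [15].

### A.2 Proof of Lemma 6

For fixed $h\in\mathcal H$, the constraint on $v_k$ in $\mathcal C_a$ reads
$$
v_k\in-H_kh+K_k^\circ+a\langle1,h\rangle\mathbb B. \tag{10}
$$
The support function at $\nu$ of the product of these sets is infinite unless every $\nu_k\in K_k$. In that case it equals $\langle a\|\nu\|_{2,1}1-\sum_kH_k^T\nu_k,\,h\rangle$. This is nonpositive on all of $\mathcal H$ exactly when $\nu\in\mathcal D_a$. Hence $\mathcal C_a^\circ=\mathcal D_a$.

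The distance from $z$ to the set in (10) is $\psi_{a,k}(z,h)=(\|\mathcal P_{K_k}(z+H_kh)\|-a\langle1,h\rangle)_+$. Therefore
$$
\|\mathcal P_{\mathcal D_a}g\|^2=\operatorname{dist}^2(g,\mathcal C_a)=\inf_{h\in\mathcal H}\sum_k\psi_{a,k}(g_k,h)^2. \tag{11}
$$

We next confine $h$ to a compact set. A nonzero $h\in\mathcal H$ has a positive coordinate, say $(j,\pm)$. By (P), some pattern of positive probability has $s_{1j}=\pm1$ and fewer than $n$ zeros. Condition on this pattern and on the intermediate columns, and choose a unit vector $v$ orthogonal to those columns. The remaining numbers $s_{1i}x_{1i}^Tv$ are independent standard normals. With positive probability the $j$th is as large as we please and the others lie in $(0,1)$. Then $v\in K_1$ and $\langle v,H_1h\rangle>\langle1,h\rangle$. Thus $\mathbb E\psi_{1,1}(0,h)^2>0$.

By continuity and homogeneity, $\mathbb E\psi_{1,1}(0,h)^2\ge2c\|h\|^2$ on $\mathcal H$. The uniform law of large numbers on the unit sphere gives, w.h.p.,
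$$
\frac1m\sum_k\psi_{1,k}(0,h)^2\ge c\|h\|^2\qquad\text{for all }h\in\mathcal H.
$$
This proves the last claim of the lemma.

We also have $\psi_{a,k}(g_k,h)\ge\psi_{1,k}(0,h)-\|g_k\|$ and $\psi_{a,k}(g_k,0)\le\|g_k\|$. By Minkowski's inequality, the infimum defining $\Delta(a)$, and w.h.p. that in (11), are attained in a fixed ball that does not depend on $a$.

Continuity of $\Delta(a)$ follows. It is positive because the infimum is attained, $K_1\ne\{0\}$ with positive probability, and $g$ has full support. By the uniform law of large numbers on the ball, (11) divided by $m$ tends to $\Delta(a)$ in probability. It is dominated by the uniformly integrable variable $\|g\|^2/m$, so the convergence also holds in mean. Taking the expectation over $g$ completes the proof. ∎

### A.3 Proof of Lemma 7

Let $E=(N/q)\mathcal P_V-I$. For a fixed unit vector $w$ and $\xi<1$, we have $|w^TEw|\le\xi$ with probability at least $1-2e^{-cq\xi^2}$. Apply this to the coordinate vectors and to their normalized pairwise sums and differences. W.h.p., all entries of $E$ are bounded in absolute value by $\xi=C\sqrt{\log N/q}$.

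Condition on such a $V$ and on the other variables determining $\nu$. Since $\mathcal P_V\nu=0$, we have $\|\nu\|^2=-\nu^TE\nu\le\xi\|\nu\|_1^2$. If $\nu'$ is obtained from $\nu$ by changing the signs of some blocks, it follows that
$$
N\|\mathcal P_V\nu'\|^2=q(\|\nu\|^2+\nu'^TE\nu')\le2q\xi\|\nu\|_1^2\le2nq\xi\|\nu\|_{2,1}^2.
$$
The right side therefore bounds the squared Lipschitz constant on $V$ of the function $f(z)=\sqrt N\sum_k|z_k^T\nu_k|$.

Let $z$ be uniform on the unit sphere of $V$. For any $w$, $\mathbb E|\langle z,w\rangle|\le\mu\|\mathcal P_Vw\|/\sqrt{q-1}$. If $w$ is supported on one block, then $N\|\mathcal P_Vw\|^2\le q(1+n\xi)\|w\|^2$. Hence $\mathbb Ef(z)\le(\mu+o(1))\|\nu\|_{2,1}$. Concentration on the sphere gives, for large $p$,
$$
\mathbb P\big[f(z)>(\mu+\varepsilon/2)\|\nu\|_{2,1}\big]\le2e^{-c\varepsilon^2/\xi}=o(1/q).
$$
By orthogonal invariance, the direction of each column of $G$, given $V$, is distributed as $z$. A union bound covers all $q$ directions. Finally, w.h.p. all columns of $G$ have norm at most $(1+o(1))\sqrt N$. ∎

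### A.4 Proof of Corollary 4

(i) Let $w$ be the probability that a client has no intermediate coefficient. If $w=0$, then $K_1=\{0\}$ almost surely and $\Delta=0$. Otherwise, given a pattern without zeros, $K_1$ is a half-line with probability $2^{1-J}$ and is $\{0\}$ otherwise. The expectation in (8) thus equals
$$
2^{1-J}w\,\mathbb E(g+W_h)_+^2,\qquad W_h=\sum_{j\le J}|z_j|h_{j,s_j}-\frac\mu2\langle1,h\rangle.
$$
Here $g,z_1,\dots,z_J$ are independent standard normals, and $s$ is an independent pattern conditioned to have no zeros.

Taking $h=0$ gives $\Delta\le2^{-J}w$. If $F$ is balanced bilevel, then $w=1$ and $\mathbb EW_h=0$, so Jensen's inequality shows that $h=0$ is optimal. If $w=1$ and some coordinate is unbalanced, there is an $h$ with $\langle1,h\rangle=0$ and $\mathbb EW_h<0$. The derivative at $0$ in this direction is negative, so $\Delta<2^{-J}$.

(ii) The vectors $a_j=s_{1j}x_{1j}$ are i.i.d. standard normal and independent of the pattern. We use the sign-flipping argument that underlies Wendel's theorem and the formulas for random cones in [16], [17].

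For $T\subset\{1,\dots,J\}$ with $|T|<n$, write $g=w_T-\sum_{j\in T}\kappa_ja_j$, where $w_T\perp a_j$ for $j\in T$. Let $E_T$ be the event that $\kappa_j>0$ for $j\in T$ and $a_j^Tw_T>0$ for $j\notin T$. By the optimality conditions for projection, $\mathcal P_{K_1}g=w_T$ on $E_T$, and these events partition $\{\mathcal P_{K_1}g\ne0\}$ up to a null set.

Changing the sign of one $a_j$ preserves $w_T$ and reverses exactly one of the $J$ inequalities. So $\mathbb P(E_T)=2^{-J}$, and $E_T$ is independent of $(\|w_T\|,(|a_j^Tw_T|)_j)$. Taking $h=0$ yields
$$
\Delta\le2^{-J}\sum_{i<n}\binom Ji(n-i)=2^{-J}\binom J{n-1}\big(1+O(n/J)\big).
$$

For the lower bound, on each $E_T$ with $|T|=n-1$ put
$$
Y=\frac{\sum_j|a_j^Tw_T|}{\|w_T\|}-J\mu,\qquad v=(1+\tau Y_+)w_T,
$$
and put $v=0$ elsewhere. Given $E_T$, the variable $\|w_T\|$ is half-normal, and $Y+J\mu$ is an independent sum of $J-n+1$ half-normals. All moments of $Y$ below refer to this law.

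Choose $\tau=(n-1)\mu/\mathbb EY_+^2$, so that $\mathbb E[(1+\tau Y_+)Y]=0$. By balance and symmetry in $j$, it follows that $\mathbb EH_1^Tv=(\mu/2)\,\mathbb E\|v\|\,1$. Since $v\in K_1$, the integrand in (8) is at least
$$
2\langle v,g+H_1h\rangle-\mu\langle1,h\rangle\|v\|-\|v\|^2.
$$
The terms involving $h$ cancel in expectation. Therefore
$$
\Delta\ge2^{-J}\binom J{n-1}\Big(1-\frac{(n-1)^2\mu^2}{\mathbb EY_+^2}\Big).
$$
For $n=o(\sqrt J)$, the central limit theorem gives $\mathbb EY_+^2\ge cJ$ for large $J$, with an absolute constant $c$. ∎

### A.5 Proof of Proposition 5

Consider interpolants whose shared rows are correct. We first show that w.h.p. each has at least $n$ nonuniform rows.

Suppose its nonuniform rows lie in $T\subset\{1,\dots,J\}$, with $|T|=n-1$. Let $T'$ be the remaining personalized rows, and let $z$ be the vector of their values. Projecting the equations of client $k$ orthogonally to the columns in $T$ gives $\langle\xi_k,\theta_{k,T'}-z\rangle=0$, where the $\xi_k$ are independent standard normal vectors, independent of the $\theta_k$. The first $|T'|$ clients determine $z$. Almost surely, each later client satisfies its equation only if $\theta_{k,T'}=z$. That event has probability bounded away from one. A union bound over $T$ proves the claim.

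Now select a minimizer $\tilde B$ among these interpolants, measurably in $(A_k,\theta_k)_{k\le m}$. If some unrestricted solution has correct shared rows, then $\tilde B$ is also an unrestricted solution. It has multipliers $\nu$ as in (3), with the new penalty in place of $\mathcal R$.

That penalty has a unique, nonzero gradient at a nonuniform row. Since any $n$ columns of $A_k$ are linearly independent, $n$ such rows determine $\nu\ne0$ independently of $G$. But the subgradients at the shared rows sum to zero, which requires $G^T\nu=0$. This has probability zero. ∎

### A.6 Proof of Theorem 8(i)

Put $\Lambda=p+\lambda$, $\omega=\sqrt{2L}$ and $\zeta=\log L/\sqrt L$. Then $L\to\infty$, and $\mu'=\mu-O(1/L)$ in (7).

*Step 1: a bound on the width.* Let $t=\omega+C_1\zeta$, with $C_1$ so large that $mt^{n+2}e^{-t^2/2}\le\Lambda/L^2$ for large $L$. By (7), for every $\delta_0\in\mathbb R^q$ there is a matrix with the following properties:

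- its personalized rows are those of $B^*$;
- its shared entries are within $\sigma t/(q\mu')$ of those of $\gamma^*+\delta_0$;
- its residual for client $k$ has norm $(\|\epsilon_k-G_k\delta_0\|-\sigma t)_+$.

Its penalty is at most $R^*+2\sigma\omega/\mu+C\zeta$. We claim that w.h.p. some $\delta_0$ makes its residual sum of squares at most $\lambda/L$. This is clear for $\sigma=0$, so let $\sigma>0$. We use the bound $\mathbb E(\|g_1\|-s)_+^2\le Cs^ne^{-s^2/2}$ for $s\ge1$, where $g_1\in\mathbb R^n$.

If $\lambda\ge p$, take $\delta_0=0$. The expected residual sum of squares is $O(\lambda/L^2)$, and Markov's inequality gives the claim.

If $\lambda<p$, we show that all residuals can be made zero. Otherwise, by separation, $V^\perp$ meets the set
$$
T=\{\nu:\ \|\nu\|=1,\ \langle\nu,\epsilon\rangle\ge\sigma t\|\nu\|_{2,1}\}.
$$
For $\nu\in T$,
$$
\langle g,\nu\rangle\le\langle g+t\epsilon/\sigma,\nu\rangle-t^2\|\nu\|_{2,1}\le\Big(\sum_k\big(\|g_k+t\epsilon_k/\sigma\|-t^2\big)_+^2\Big)^{1/2}.
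$$
Since $t^4/(1+t^2)\ge t^2-1$, the expected square of the right side is at most $Cmt^{n+2}e^{-t^2/2}=o(p)$. So w.h.p. either $T$ is empty or $w(T)\le\sqrt q/2$. Fact B, applied to $G^T$ conditionally on $\epsilon$, shows that $V^\perp$ misses $T$ w.h.p. This proves the claim.

Compare objective values with this matrix. By (4), every solution has a box $(h,\delta,r)$ and residuals $e_k$ satisfying
$$
\mu\|r\|_1\le\sigma\omega+\frac\mu2\langle1,h\rangle+C\zeta,\qquad \sum_k\|e_k\|^2\le C\lambda\omega. \tag{12}
$$
This includes $\lambda=0$, since the comparison matrix is then an interpolant.

*Step 2: coverage.* This step is a coverage bound of the kind studied in [6]. Let $(x,y)\in\mathbb R^p\times\mathbb R$ be the first observation of a new client, and define
$$
Y=y-\sum_{j=1}^p\max(x_jl_j,x_ju_j).
$$
As the box varies, the events $\{Y>1/\omega\}$ are half-spaces in $(y,x_+,x_-)\in\mathbb R^{2p+1}$. For the box of a solution, a training client belongs to this event only if $\|e_k\|>1/\omega$. By (12), there are at most $C\lambda\omega^3$ such clients. Fact C and the inequality $p\log(m/p)\le\Lambda L$ give, w.h.p. for all solutions,
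$$
\mathbb P[Y>1/\omega]\le CL^{3/2}e^{-L}. \tag{13}
$$

*Step 3: a box satisfying (12) and (13) is accurate.* Fix such a box and write $Y=S_1+S_2+\epsilon_0-\mu\|r\|_1$, where $\epsilon_0$ is the new noise variable and
$$
S_1=\sum_{j\le J}\big(x_j\theta_j-\max(x_jl_j,x_ju_j)\big),\qquad S_2=-\sum_{j>J}\big(x_j\delta_j+r_j(|x_j|-\mu)\big).
$$
The three random terms are independent. We bound each from below on a suitable event.

Let $\bar h$ be the largest coordinate of $h$. The $j$th term of $S_1$ is at least $-|x_j|(C+\|h\|_\infty)$. If $\bar h\le\eta_L$, require $|x_j|\le1/\omega$ for all $j\le J$. Otherwise let $\bar h=h_{j,\pm}$. Require that $\pm x_j\ge2J$, that $\theta_j$ be within $\eta_L$ of this pole, and that $|x_i|\le1/\omega$ for the other $i\le J$. In both cases, with probability at least $c\omega^{-J}/L$,
$$
S_1\ge2J(\bar h-\eta_L)_+-C(1+\|h\|_\infty)/\omega.
$$

The variable $S_2$ has mean zero, variance $v^2=\|\delta\|^2+(1-\mu^2)\|r\|^2$, and fourth moment at most $Cv^4$. Hence $\mathbb E(S_2)_+=\mathbb E|S_2|/2\ge cv$. The Paley–Zygmund inequality gives $\mathbb P[S_2\ge cv]\ge c$.

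Finally, $\epsilon_0\ge\sigma(\omega-C_2\zeta)$ with probability at least $c\,\omega^{-1}L^{\sqrt2C_2}e^{-L}$, for large $L$.

For large $C_2$, the product of these three probabilities exceeds the bound in (13). The resulting lower bound on $Y$ must therefore be at most $1/\omega$. This means that
$$
\sigma\omega+cv+2J\bar h_+\le\mu\|r\|_1+C(\zeta+\eta_L)+C\|h\|_\infty/\omega. \tag{14}
$$
Since $\|h\|_1\le4J\bar h_+-\langle1,h\rangle$ and $\mu<1$, combining (12) and (14) yields
$$
cv+\frac\mu2\|h\|_1\le C(\zeta+\eta_L)+C\|h\|_\infty/\omega.
$$
The last term can be absorbed on the left. The error bound follows from $\mathrm{Err}\le\|h\|_1+2\|\delta\|+2\|r\|$. Returning to (12) and (14), we obtain $2\|r\|_1=2\sigma\omega/\mu+o(1)=2\sigma\sqrt{\pi L}+o(1)$. ∎

### A.7 Proof of Theorem 8(ii)

Let $\lambda\ge\ell m$ with $\ell>0$ fixed. Constants may now depend on $\ell$. Consider a solution with $\mathrm{Err}\le\varepsilon<u_1^*-l_1^*$, box $(h,\delta,r)$ and residuals $e_k$. Its first row is nonuniform. By (3), $\sum_k|x_{kj}^Te_k|\le2\lambda$ for all $j$, with equality for $j=1$. Averaging over $j>J$ and using (7), we get
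$$
\frac1m\sum_k|x_{k1}^Te_k|\ge\max\Big\{2\ell,\ \frac{\mu'}m\sum_k\|e_k\|\Big\}. \tag{15}
$$
Comparison with $B^*$ shows that, w.h.p., $\rho=\mu\|r\|_1$ is at most a constant $\rho_0$.

*Step 1: approximating the residuals.* By Lemma 1, $e_k=\epsilon_k-\mathcal P_{\hat Z_k}\epsilon_k$, where $\hat Z_k=X_k([\hat l,\hat u]-b_k^*)$. Define
$$
Z_k(\rho)=X_k([l^*,u^*]-b_k^*)+\rho\mathbb B,\qquad e_k(\rho)=\epsilon_k-\mathcal P_{Z_k(\rho)}\epsilon_k.
$$
Let $\mathcal V$ be an $\varepsilon'$-net of the unit sphere of $\mathbb R^n$, with $\varepsilon'\le1/2$. Comparing support functions bounds the Hausdorff distance $D_k$ between $\hat Z_k$ and $Z_k(\rho)$:
$$
D_k\le C\varepsilon\|A_k\|+\|G_k\delta\|+2\max_{v\in\mathcal V}\Big|\sum_{j>J}r_j(|x_{kj}^Tv|-\mu)\Big|+2\varepsilon'\rho_0.
$$
The matrix $G$ and the finitely many matrices $(|x_{kj}^Tv|-\mu)_{k,\,j>J}$ have independent, centered, sub-Gaussian entries. Their norms are at most $C\sqrt m$ w.h.p. Since $\|\delta\|,\|r\|\le\varepsilon$,
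$$
\frac1m\sum_kD_k^2\le C(\varepsilon^2|\mathcal V|+\varepsilon'^2).
$$
Adding the variational inequalities for the two projections gives
$$
\|e_k-e_k(\rho)\|^2\le D_k(\|e_k\|+\|e_k(\rho)\|)\le D_k(2\|\epsilon_k\|+D_k).
$$
So $m^{-1}\sum_k\|e_k-e_k(\rho)\|^2$ can be made arbitrarily small by choosing first $\varepsilon'$ and then $\varepsilon$.

The functions $\phi_1(\rho)=\mathbb E|x_{11}^Te_1(\rho)|$ and $\phi_2(\rho)=\mathbb E\|e_1(\rho)\|$ are continuous, and their empirical versions converge uniformly on $[0,\rho_0]$. To contradict (15), it therefore suffices to prove
$$
\phi_1(\rho)<\max\{2\ell,\ \mu\phi_2(\rho)\}\qquad\text{for every }\rho\in[0,\rho_0]. \tag{16}
$$

*Step 2: proof of (16).* If $\sigma=0$, then $\phi_1=0$. Let $\sigma>0$, and condition on $\theta_1$ and $x_{12},\dots,x_{1J}$. Write $x=x_{11}$ and $e=e_1(\rho)$. Then $Z_1(\rho)=Z'+[-\alpha_-,\alpha_+]x$, where $Z'$ is a fixed compact convex set containing $0$, and $\alpha_\pm\ge0$ are not both zero.

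Put $z=\epsilon_1-\alpha_+x$ and $e'=z-\mathcal P_{Z'}z$. The residual $e$ is found by minimizing the convex function $s\mapsto\operatorname{dist}^2(\epsilon_1-sx,Z')$ over $[-\alpha_-,\alpha_+]$. Its optimality condition shows that $x^Te>0$ if and only if $x^Te'>0$, and that $e=e'$ in this case.

Given $z$, the vector $x$ is normal with mean $-\alpha_+z/(\sigma^2+\alpha_+^2)$ and covariance $\tau_+^2I$, where $\tau_\pm^2=\sigma^2/(\sigma^2+\alpha_\pm^2)$. Since $0\in Z'$, we have $z^Te'\ge0$. Thus, when $e'\ne0$, the variable $W=x^Te'/\|e'\|$ is conditionally normal with nonpositive mean and variance $\tau_+^2$. Its density relative to $\mathcal N(0,\tau_+^2)$ is nonincreasing, so $\mathbb E[W\mid W>0,z]\le\tau_+\mu$. The same argument applies at the other endpoint. Hence
$$
\mathbb E|x^Te|\le\mu\tau_+\,\mathbb E[\|e\|;\,x^Te>0]+\mu\tau_-\,\mathbb E[\|e\|;\,x^Te<0].
$$
Both expectations on the right are positive, because $Z'$ is compact and the Gaussian laws have full support. At least one of $\tau_\pm$ is below one. Removing the conditioning gives $\phi_1(\rho)<\mu\phi_2(\rho)$. ∎

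## References

[1] Y. She, Z. Hu, and Y. Sun, "Range penalization: Theoretical insights with applications in federated learning," arXiv:2606.10916, 2026.

[2] S. Negahban and M. J. Wainwright, "Simultaneous support recovery in high dimensions: Benefits and perils of block $\ell_1/\ell_\infty$-regularization," arXiv:0905.0642, 2009.

[3] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[4] L. Ramesh, C. R. Murthy, and H. Tyagi, "Phase transitions for support recovery from Gaussian linear measurements," arXiv:2102.00235, 2021.

[5] H. Tanaka, S. Uejima, and K. Asai, "Linear regression analysis with fuzzy model," *IEEE Trans. Syst., Man, Cybern.*, vol. 12, 1982.

[6] M. C. Campi, G. Calafiore, and S. Garatti, "Interval predictor models: Identification and reliability," *Automatica*, vol. 45, 2009.

[7] R. Beran and P. Hall, "Estimating coefficient distributions in random coefficient regressions," *Ann. Statist.*, vol. 20, 1992.

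[8] V.-E. Brunel, J. M. Klusowski, and D. Yang, "Estimation of convex supports from noisy measurements," *Bernoulli*, vol. 27, 2021.

[9] D. L. Donoho and J. Tanner, "Counting the faces of randomly-projected hypercubes and orthants, with applications," *Discrete Comput. Geom.*, vol. 43, 2010.

[10] O. L. Mangasarian and B. Recht, "Probability of unique integer solution to a system of linear equations," *European J. Oper. Res.*, vol. 214, 2011.

[11] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

[12] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math., vol. 1317, 1988.

[13] P. L. Bartlett, P. M. Long, G. Lugosi, and A. Tsigler, "Benign overfitting in linear regression," *Proc. Natl. Acad. Sci. USA*, vol. 117, 2020.

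[14] S. Boucheron, O. Bousquet, and G. Lugosi, "Theory of classification: A survey of some recent advances," *ESAIM Probab. Stat.*, vol. 9, 2005.

[15] R. Vershynin, *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.

[17] D. Hug and R. Schneider, "Random conical tessellations," *Discrete Comput. Geom.*, vol. 56, 2016.
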